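# Limits of Learning Kernel Classifiers from Incomplete and Inaccurate Supervision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many tasks, observed positive labels are reliable, observed negative labels hide some positives, and unlabeled data are plentiful. The risk bounds of Zhang et al. (KDD 2019) for this setting use exact importance weights. We ask what can be guaranteed without them. We assume that an instance is positive exactly when $g(x)>0$, for some $g$ in the space of a translation-invariant kernel on $\mathbb R^d$, and that positives are flipped with instance-dependent probabilities bounded by an unknown constant below one. The weights are then identifiable. Nevertheless, for the Gaussian kernel with $d\ge2$, no learner with finitely many unlabeled data beats a fixed guess of the class-prior in worst-case asymptotic risk, while a learner given the exact marginal can be consistent. For Laplace and Matérn kernels, even the exact marginal does not help. More generally, for spectral densities $e^{-\omega(|\xi|)}$ with regularly growing $\omega$, the marginal makes consistent learning possible if and only if $\int_1^\infty\omega(r)r^{-2}dr=\infty$. The lower bounds use negative mass on $\{g=0\}$ and the absence of a known noise bound. Both are necessary.

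## 1 INTRODUCTION

Supervision is often both scarce and wrong. In bug detection, for example, a reported bug is real, a file marked clean may contain an undiscovered bug, and most files are never inspected. Zhang et al. [20] model this by one-sided instance-dependent label noise together with unlabeled data. Their LIoIS method reweights the observed data by two functions $\sigma_+$ and $\sigma_-$, and has excess risk of order $n_{\tilde P}^{-1/2}+n_{\tilde N}^{-1/2}+n_U^{-1/2}$ in the three sample sizes.

The empirical risk in that bound contains the true weights, whereas the algorithm estimates them with the help of unlabeled data. The natural improvement would be a guarantee for the whole procedure. If true labels are random given $x$, the weights are not identifiable, so we consider the favorable case of deterministic labels. We let a kernel classifier produce them, since the experiments in [20] use the Gaussian kernel. We ask only that the risk tend to zero on each problem, at any speed.

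The answer depends on the kernel, as Table 1 shows.

**Table 1: Optimal worst-case asymptotic risk (Theorem 5).** The kernel types are those of Definition 3. The starred entry assumes that the spectral density is bounded away from zero near the origin.

| Kernel | Finite unlabeled data, $d=1$ | Finite unlabeled data, $d\ge2$ | Exact marginal |
|---|---|---|---|
| Flexible (Laplace, Matérn) | 1/2 | 1/2 | 1/2 |
| Rigid (Gaussian) | 0 | 1/2* | 0 |

Our contributions, all for deterministic labels and an unknown noise bound, are as follows.

- In each entry equal to $1/2$, we determine the whole optimal trade-off. For every learner there is a number $q$ such that its worst-case asymptotic risk at each class-prior $\theta\in(0,1)$ is at least $|\theta-q|$. A learner that simply assumes the class-prior is $q$ attains this.
- We locate the threshold at which the exact marginal restores consistency. For regularly decaying spectra, it is the threshold of quasi-analyticity.
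- We deduce that the weights of [20] cannot be consistently estimated on all these problems. Without the weights, its excess risk guarantee cannot be achieved even for two decision functions.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 proves the main results, Section 5 applies them, and Section 6 concludes.

## 2 RELATED WORK

**Inaccurate supervision.** Unknown instance-independent noise admits universally consistent learners under an identifiability condition [4, 5]. Instance-dependent one-sided noise can be handled when flip probabilities are below $1/2$ [6], when they are known on labeled instances [7], or when the target belongs to a given class of finite VC dimension [17]. The irreducible errors in [13, 21] arise because different clean problems produce the same observations. In our setting the observed distribution determines the clean problem, and learning still fails.

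**Incomplete supervision.** Knowing the marginal can make a family of problems uniformly learnable [18], whereas finitely many unlabeled data cannot [12]. Those separations concern uniform guarantees. With clean labels in $\mathbb R^d$, every problem is learnable in the limit [19]. Our separation concerns consistency itself.

**Consistency and support estimation.** The closed support of a distribution can be estimated consistently from independent data [11], though not from general ergodic data [1]. Topological obstructions to consistent inference go back to Le Cam and Schwartz [16]; see also [9, 10]. Lemma 1 is an argument of this kind. Imitating random labels by finely oscillating deterministic ones is also a familiar device [2]. De Vito et al. [8] observed that the Laplace kernel separates all closed sets, while analyticity prevents the Gaussian kernel from doing so. To our knowledge, these ideas have not previously been used to decide learnability under label noise.

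## 3 PRELIMINARIES

**Problems.** A problem $Q$ consists of a Borel probability measure $\mu$ on $\mathbb R^d$, a Borel set $F$, and a Borel *hardness* function $h:F\to[0,1)$ with $\bar h=\sup h<1$. An instance $x\sim\mu$ has true label $y=+1$ exactly when $x\in F$. Its observed label $\hat y$ satisfies
$$u(x):=\Pr[\hat y=+1\mid x]=(1-h(x))\mathbf 1_F(x).$$
The class-prior is $\theta_P=\mu(F)$, and $Q$ is *clean* if $h=0$. We write $\tilde P$ and $\tilde N$ for the laws of $x$ given $\hat y=+1$ and $\hat y=-1$.

The weights of [20] are
$$\sigma_+(x)=1/\Pr[\hat y=+1\mid x,y=+1],\qquad \sigma_-(x)=\Pr[y=-1\mid x,\hat y=-1].$$
Here $F=\{u>0\}$, $\sigma_+=1/u$ on $F$, and $\sigma_-=\mathbf 1_{F^c}$. Thus the law of $(x,\hat y)$ determines all of them almost everywhere.

A classifier $f:\mathbb R^d\to[0,1]$ gives the probability of predicting $+1$. Its risk is $R(f)=\int|f-\mathbf 1_F|\,d\mu$.

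**Definition 1 (Learners).** A *finite-sample learner* is a sequence of measurable, possibly randomized rules. The $n$-th rule maps $n$ independent examples $(x,\hat y)$ and $n_U(n)$ independent unlabeled instances to a classifier $\hat f_n$, where $n_U(n)$ is any finite number. A *marginal-aware learner* may use a different finite-sample learner for each $\mu$. The *asymptotic risk* on $Q$ is $\limsup_n\mathbb E R(\hat f_n)$. The learner is *consistent* on $Q$ if this is zero.

**Kernels.** Let $\kappa(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$, where the spectral density $S\ge0$ is even and integrable. Its reproducing kernel Hilbert space $\mathcal H$ consists of the real-valued functions
$$g(x)=\int e^{i\xi\cdot x}\psi(\xi)S(\xi)\,d\xi,\qquad \int|\psi|^2S<\infty. \tag{1}$$
In particular, $\mathcal H$ is translation invariant. It contains every continuous real $g\in L^2$ whose Fourier transform satisfies $\int|\hat g|^2/S<\infty$, with $0/0=0$.

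**Definition 2 (Kernel Problems and Risk Profile).** Let $\mathcal Q_\kappa$ be the set of problems with $F=\{g>0\}$ for some $g\in\mathcal H$. A learner's *risk profile* $\mathcal E(\theta)$ is the supremum of its asymptotic risk over problems in $\mathcal Q_\kappa$ with $\theta_P=\theta$.

Rescaling $g$ does not change $F$. We may therefore take $g$ in the unit ball, whose Rademacher complexity is $O(n^{-1/2})$, as assumed in [20, Theorem 4].

**Definition 3 (Flexible and Rigid Kernels).** A function $\omega:(0,\infty)\to(0,\infty)$ is *regular* if $\omega(r)/r$ is nonincreasing and $\omega(r)/\sqrt r$ is nondecreasing. Put $\omega(0)=0$ and $I(\omega)=\int_1^\infty\omega(r)r^{-2}dr$. The kernel is

- *flexible* if $S(\xi)\ge ce^{-\omega(|\xi|)}$ for some $c>0$ and some regular $\omega$ with $I(\omega)<\infty$;
- *rigid* if $S(\xi)\le Ce^{-\omega(|\xi|)}$ for some $C$ and some regular $\omega$ with $I(\omega)=\infty$.

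A regular $\omega$ is a continuous, increasing, subadditive bijection of $[0,\infty)$. Moreover, $e^{-\omega(|\xi|)/2}$ is integrable on $\mathbb R^d$. The numbers $r_j=\omega^{-1}(j)$ satisfy
$$\frac{r_j}{j}\le\frac{r_k}{k},\qquad r_j\ge\Big(\frac jk\Big)^2r_k\qquad(1\le j\le k). \tag{2}$$
Since $\sum_{j\ge1}1/r_j=\int_0^\infty\lfloor\omega(r)\rfloor r^{-2}dr$, we also have
$$\sum_{j\ge1}1/r_j<\infty\iff I(\omega)<\infty. \tag{3}$$

## 4 LEARNING WITHOUT THE WEIGHTS

We first analyze a learner that guesses the class-prior. We then show when it cannot be improved, and finally when the marginal allows consistency.

### 4.1 Learning from a Guessed Class-Prior

Thresholding a ranking at the class-prior is a known method [15]. We need the following distribution-free form.

**THEOREM 1 (RISK OF GUESSING).** *Let $q_n\in[0,1]$ be computed from finitely many examples. There is a finite-sample learner whose asymptotic risk on every problem is at most $\limsup_n\mathbb E|q_n-\theta_P|$. In particular, a constant guess $q$ gives $\mathcal E(\theta)\le|\theta-q|$.*

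PROOF. By Stone's theorem [19], there is a $[0,1]$-valued regression estimate $\hat u_n$ such that $\Delta_n=\int|\hat u_n-u|\,d\mu$ has $\mathbb E\Delta_n\to0$ on every problem. Consider the threshold rules
$$\mathbf 1\{\hat u_n>\tau\}+p\,\mathbf 1\{\hat u_n=\tau\},\qquad \tau,p\in[0,1].$$
Any two are pointwise comparable. Under any probability measure, their means take every value in $[0,1]$.

Output a threshold rule $\hat f_n$ with mean $q_n$ on $n$ fresh unlabeled instances. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E|\int\hat f_n\,d\mu-q_n|\to0$.

Let $f^*$ be a threshold rule with $\int f^*d\mu=\theta_P$. It maximizes $\int f\hat u_n\,d\mu$ among classifiers of that mean, one of which is $\mathbf 1_F$. Hence $\int(1-f^*)u\,d\mu\le2\Delta_n$, and
$$R(f^*)=2\int_F(1-f^*)\,d\mu\le\frac{4\Delta_n}{1-\bar h}.$$
Comparability gives $\int|\hat f_n-f^*|\,d\mu=|\int\hat f_n\,d\mu-\theta_P|$. The triangle inequality completes the proof. □

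*Remark 1.* Only the class-prior is missing. If the hardness is constant and $\theta_P>0$, then $\theta_P$ is the largest proportion of $\tilde P$ contained in $\mu$, which can be estimated consistently [5]. The failures below are therefore caused by instance dependence.

### 4.2 When Guessing Is Optimal

A *mixture* draws a problem at random once, and then draws all examples from it. We write $M_j\to M$ if $\mathbb E_{M_j}T\to\mathbb E_MT$ for every bounded measurable function $T$ of finitely many examples $(x,\hat y)$. Such statistics cover unlabeled data, by ignoring labels, and randomization, by averaging over it.

**Definition 4 (Confusable Family).** Let $0<\theta<\theta'<1$. A family $\mathcal Q$ of problems is *confusable at $(\theta,\theta')$* if there are a nonempty complete metric space $W$ and mixtures $M_w$, $w\in W$, such that:

1. each $M_w$ is a mixture of clean problems in $\mathcal Q$ with class-prior $\theta$;
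2. $w_j\to w$ implies $M_{w_j}\to M_w$;
3. every nonempty open subset of $W$ contains a sequence whose mixtures converge to a mixture of problems in $\mathcal Q$ with class-prior $\theta'$.

The sequence in the third condition need not converge in $W$.

**LEMMA 1.** *If $\mathcal Q$ is confusable at $(\theta,\theta')$, then every sequence of $[0,1]$-valued statistics $T_n$ satisfies*
$$\inf_{Q\in\mathcal Q:\ \theta_P=\theta'}\ \liminf_n\mathbb E_QT_n\ \le\ \sup_{Q\in\mathcal Q\text{ clean}:\ \theta_P=\theta}\ \limsup_n\mathbb E_QT_n. \tag{4}$$
*If $\mathcal Q\subseteq\mathcal Q_\kappa$ is confusable at every such pair, then for every finite-sample learner there is $q\in[0,1]$ with*
$$\mathcal E(\theta)\ge|\theta-q|\quad\text{for all }\theta\in(0,1). \tag{5}$$
*This holds even when the profile is computed over $\mathcal Q$ alone.*

PROOF. Let $a$ exceed the right side of (4). The reverse Fatou lemma gives $\limsup_n\mathbb E_{M_w}T_n<a$ for every $w$. Thus $W$ is covered by the closed sets
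$$W_N=\{w:\ \mathbb E_{M_w}T_n\le a\text{ for all }n\ge N\}.$$
By Baire's theorem, some $W_N$ contains a nonempty open set. The third condition then gives a mixture $M'$ of problems with class-prior $\theta'$ such that $\mathbb E_{M'}T_n\le a$ for all $n\ge N$. By Fatou's lemma, the left side of (4) is at most $a$. This proves (4).

Next take $T_n=\hat f_n(x')$, where $x'$ is one more unlabeled instance. Since $|\mathbb E T_n-\theta_P|\le\mathbb E R(\hat f_n)$, inequality (4) yields
$$\theta'-\mathcal E(\theta')\le\theta+\mathcal E(\theta)$$
for $\theta<\theta'$. The same inequality is trivial for $\theta'\le\theta$. Therefore $q=\max\{0,\sup_{\theta'}(\theta'-\mathcal E(\theta'))\}$ lies in every interval $[\theta-\mathcal E(\theta),\theta+\mathcal E(\theta)]$, which is (5). □

**Flexible kernels.** The first construction keeps the marginal fixed and hides positives in thin intervals.

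**THEOREM 2 (LOWER BOUND WITH THE EXACT MARGINAL).** *Let $\kappa$ be flexible and $d\ge1$. The problems in $\mathcal Q_\kappa$ with uniform marginal on $(0,1)^d$ are confusable at every pair $0<\theta<\theta'<1$. Hence every marginal-aware learner satisfies (5) for some $q$.*

PROOF. *Step 1: every open set equals $\{g>0\}$ for some $g\in\mathcal H$.* We use the classical construction of bump functions by infinite convolution [14]. Let $Y_j$ be independent and uniform on $[-1,1]$. By (3), the variable $\sum_{j\ge J}(e/r_j)Y_j$ is bounded, and its bound tends to zero as $J\to\infty$. Its characteristic function is
$$\prod_{j\ge J}\frac{\sin(e\xi/r_j)}{e\xi/r_j}.$$
Every factor has modulus at most one. Those with $r_j\le|\xi|$ have modulus at most $1/e$, and there are at least $\omega(|\xi|)-J$ of them.

Let $\Phi$ be the joint density of $d$ independent copies of this variable. Subadditivity and monotonicity of $\omega$ give $|\hat\Phi(\xi)|\le e^{dJ-\omega(|\xi|)}$. So $\Phi$ is continuous and $\int|\hat\Phi|^2/S<\infty$, whence $\Phi\in\mathcal H$.

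By translation, each point of an open set $U$ admits a nonnegative function in $\mathcal H$ that is positive at that point and vanishes outside $U$. Choose countably many such functions $\Phi_i$ whose positive sets cover $U$. Then $g=\sum_i2^{-i}\Phi_i/\|\Phi_i\|_{\mathcal H}$ has $\{g>0\}=U$.

*Step 2: the clean problems.* Within the cube, our problems depend only on the first coordinate. We therefore work on $(0,1)$ with Lebesgue measure $\lambda$. Set
$$W=\Big\{w\in\ell^1:\ w_j\ge0,\ \sum_jw_j\le\theta\Big\},$$
$$U_j(s)=\{x\in(0,\theta'):\ 0<2^jx-\lfloor2^jx\rfloor<s\},\qquad V_w=\bigcup_{j\ge1}U_j(w_j).$$
Then $\lambda(V_w)\le\theta$ and $\lambda(V_w\triangle V_{w'})\le\|w-w'\|_1$. Let $b_w\in[0,\theta]$ be the least number for which $F_w=V_w\cup(0,b_w)$ has measure $\theta$. Let $M_w$ be the clean problem with this open positive set.

The set $V_{w'}\cup(0,b_w)$ differs from $F_w$ by measure at most $\|w-w'\|_1$. It is nested with $F_{w'}$, and their measures differ by at most the same amount. Hence $\lambda(F_w\triangle F_{w'})\le2\|w-w'\|_1$, which proves continuity.

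*Step 3: the noisy limits.* A nonempty open subset of $W$ contains a finitely supported $w$ with $\sum_jw_j<\theta$. For some $\rho\in(0,1)$, it also contains $w^{(j)}=w+\rho\mathbf e_j$ for all $j$, where $\mathbf e_j$ is the $j$-th unit vector. Take $j$ beyond the support of $w$, and pass to a subsequence along which $b_{w^{(j)}}\to b$. Put $A=V_w\cup(0,b)$.

The functions $\mathbf 1_{U_j(\rho)}$ converge to $\rho\mathbf 1_{(0,\theta')}$ in the weak-star topology of $L^\infty$, as one checks on intervals. Consequently, in the same topology,
$$\mathbf 1_{F_{w^{(j)}}}\longrightarrow u=\mathbf 1_A+\rho\mathbf 1_{(0,\theta')\setminus A}.$$
This $u$ belongs to the problem $M'$ with positive set $(0,\theta')$, hardness $0$ on $A$, and hardness $1-\rho$ elsewhere.

The joint density of $N$ examples is a product of factors $u(x_i)$ or $1-u(x_i)$. These products are uniformly bounded, and finite sums of product functions are dense in $L^1(\mu^N)$. Hence the joint densities also converge weak-star, and $M_{w^{(j)}}\to M'$.

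The family is thus confusable. Its marginal is fixed, so a marginal-aware learner acts on it as a single finite-sample learner, and Lemma 1 applies. □

*Remark 2.* The failure can occur on noise-free data. Suppose a learner is consistent on the simple noisy problems of Step 3. Apply (4) to the problems constructed above and let $\theta'\to1$. Its worst-case asymptotic risk on clean problems with class-prior $\theta$ is then at least $1-\theta$.

**Kernels of any smoothness.** The Gaussian space contains no bump functions, so the preceding construction is unavailable. We instead hide positives just above a random curve whose position no finite sample determines.

**THEOREM 3 (LOWER BOUND WITH FINITE UNLABELED DATA).** *Let $d\ge2$, and suppose $S$ is bounded away from zero near the origin. Then $\mathcal Q_\kappa$ is confusable at every pair $0<\theta<\theta'<1$. Hence every finite-sample learner satisfies (5) for some $q$.*

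PROOF. *Step 1: a random curve.* Choose $\beta>0$ such that $S$ is bounded away from zero on $[-2\beta,2\beta]^d$. Choose a real Schwartz function $\varphi$ that is positive on $[-2,2]$ and has Fourier transform supported in $[-\beta,\beta]$. Any real band-limited Schwartz function that is positive at zero has such a dilation.

Let $a_j$ be independent and uniform on $[-2^{-j},2^{-j}]$. Define
$$t(z)=\sum_{j\ge1}a_j\cos(\beta z/j),\qquad g_c(x)=\big(x_2-t(x_1)-c\big)\prod_{i=1}^d\varphi(x_i).$$
Each $g_c$ is continuous and square integrable, with Fourier transform supported in $[-2\beta,2\beta]^d$. Thus $g_c\in\mathcal H$.

Our instances have the form $x=(z,t(z)+s,0,\dots,0)$, where $z$ is uniform on $(0,1)$ and $s\in[-1,1]$ is an independent offset. Since $|t|\le1$, such an instance has $g_c(x)>0$ exactly when $s>c$.

We claim that, for distinct $z_1,\dots,z_N\in(0,1)$, the vector $Z=(t(z_1),\dots,t(z_N))$ has a Lebesgue density. Suppose $\sum_i\gamma_i\cos(z_i\tau)$ vanishes at $\tau=\beta/j$ for every $j$. It is entire in $\tau$, so it vanishes identically. Cosines with distinct positive frequencies are linearly independent, so $\gamma=0$. Therefore the vectors $(\cos(\beta z_i/j))_{i\le N}$ span $\mathbb R^N$. It follows that $Z$ is an invertible linear image of $N$ of the $a_j$, plus an independent vector. This proves the claim.

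*Step 2: the clean mixtures.* Let $W=\{w\in\ell^1:w_j\ge0,\ \sum_jw_j=\theta\}$. The mixture $M_w$ draws $t$ and uses the clean problem with $F=\{g_0>0\}$ and offset law
$$(1-\theta')\delta_{-1}+(\theta'-\theta)\delta_0+\sum_{i\ge1}w_i\delta_{1/i}.$$
Its class-prior is $\theta$. The laws of $N$ examples under $M_w$ and $M_{w'}$ are within $N\|w-w'\|_1$ in total variation, which proves continuity.

*Step 3: the noisy limits.* An open set containing $w$ contains $w^{(j)}=(1-\rho)w+\rho\theta\mathbf e_j$ for all $j$, if $\rho>0$ is small enough. Let $M'$ draw $t$ and use $F=\{g_{-1/2}>0\}$ with offset law
$$(1-\theta')\delta_{-1}+(\theta'-\theta+\rho\theta)\delta_0+(1-\rho)\sum_{i\ge1}w_i\delta_{1/i}.$$
Its class-prior is $\theta'$. Let its hardness be $(\theta'-\theta)/(\theta'-\theta+\rho\theta)<1$ on the curve $s=0$, and zero elsewhere.

The law of $(s,\hat y)$ under $M_{w^{(j)}}$ is obtained from its law under $M'$ by moving mass $\rho\theta$ from $(0,+1)$ to $(1/j,+1)$. We can therefore generate $N$ examples from both mixtures using variables $(z_i,s_i,\hat y_i,v_i)_{i\le N}$, where $v_i\in\{0,1\}$ marks the moved mass. These variables are independent of $t$, and their law does not depend on $j$.

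Condition on these variables. The two samples agree except in their second coordinates, which form the vectors $Z+s$ and $Z+s+v/j$. Almost surely the $z_i$ are distinct, so $Z$ has a density. Translation is continuous in $L^1$, so the conditional laws approach each other in total variation. Dominated convergence gives $M_{w^{(j)}}\to M'$, and Lemma 1 applies. □

*Remark 3.* Both lower bounds also hold in the sampling scheme of [20], with separate samples from $\tilde P$, $\tilde N$ and $\mu$, even if $\Pr[\hat y=+1]$ is given. For a fixed pair $(\theta,\theta')$, every problem constructed above has $\Pr[\hat y=+1]=\theta$. Separate sampling amounts to conditioning on a fixed label pattern, which has the same probability in all these problems. The convergences used in Lemma 1 are therefore preserved.

### 4.3 When the Marginal Restores Consistency

We use the following variant of support estimation; compare [11].

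**LEMMA 2.** *Fix Borel sets $B_1,B_2,\dots$. Predict $-1$ on the union of those $B_i$, $i\le\sqrt n$, that contain no observed positive, and predict $+1$ elsewhere. This learner is consistent whenever $F^c$ is a union of some of the $B_i$, up to a $\mu$-null set.*

PROOF. A set $B_i$ with $\mu(B_i\cap F)=0$ almost surely contains no observed positive. These sets cover $F^c$ up to a null set, so the expected mass of false positives tends to zero.

Put $p_i=\int_{B_i}u\,d\mu$. Since $\mu(B_i\cap F)\le p_i/(1-\bar h)$, the expected mass of false negatives is at most
$$\frac1{1-\bar h}\sum_{i\le\sqrt n}p_i(1-p_i)^n\le\frac1{(1-\bar h)\sqrt n}.\qquad\square$$

The set $\{g<0\}$ is a union of open boxes with rational corners. The difficulty is $\{g=0\}$. For rigid kernels, we show that $\mu$ determines one countable list that handles all these zero sets at once.

We need a published fact about Denjoy–Carleman classes. For a positive sequence $m$ with $m_0=1$, let $\mathcal C_m$ consist of the smooth functions $G$ on open subsets of Euclidean spaces such that, on each compact subset,
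$$|\partial^\alpha G|\le AB^{|\alpha|}|\alpha|!\,m_{|\alpha|}$$
for some $A,B$ and all multi-indices $\alpha$.

**FACT** ([3, Sections 2–4]). *Suppose that $m_{k+1}/m_k$ is nondecreasing, that $\sup_{k\ge1}(m_{k+1}/m_k)^{1/k}<\infty$, and that $\sum_km_k/((k+1)m_{k+1})=\infty$. Then $\mathcal C_m$ contains the polynomials, is closed under composition and differentiation, and satisfies the implicit function theorem. It is also quasi-analytic: a member with zero Taylor series at a point of a connected domain is identically zero.*

**THEOREM 4 (CONSISTENCY FOR RIGID KERNELS).** *If $\kappa$ is rigid, some marginal-aware learner is consistent on all of $\mathcal Q_\kappa$. If also $d=1$, some finite-sample learner is consistent on all of $\mathcal Q_\kappa$.*

PROOF. *Step 1: $\mathcal H$ lies in a quasi-analytic class.* Let $m_k=\prod_{j\le k}(r_j/j)$. By (2), the ratio $m_{k+1}/m_k=r_{k+1}/(k+1)$ is nondecreasing and at most $(k+1)r_1$. Together with (3), this verifies the hypotheses of the Fact.

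Let $k\ge1$. For $r=s^2r_k$ with $s\ge1$, regularity gives $\omega(r)\ge ks$. Hence
$$r^{2k}e^{-\omega(r)/2}\le r_k^{2k}\big(s^4e^{-s/2}\big)^k\le(9r_k)^{2k}.$$
The final bound also holds for $r\le r_k$. Differentiating (1) and applying Cauchy–Schwarz, we obtain for $g\in\mathcal H$ and $|\alpha|=k$
$$|\partial^\alpha g|\le\Big(\int|\psi|^2S\Big)^{1/2}\Big(\int|\xi|^{2k}S\Big)^{1/2}\le C_g(9r_k)^k.$$
By (2), $k!\,m_k=\prod_{j\le k}r_j\ge r_k^k(k!/k^k)^2\ge r_k^ke^{-2k}$. Thus $\mathcal H\subseteq\mathcal C_m$.

*Step 2: zero sets lower the dimension.* A *$p$-patch* is a set $\chi(D)$, where $D\subseteq\mathbb R^p$ is open and connected and $\chi:D\to\mathbb R^d$ has components in $\mathcal C_m$. A $0$-patch is a point. Patches are $\sigma$-compact, hence Borel, and $\mathbb R^d$ is a $d$-patch.

We claim that if $g\in\mathcal H$ does not vanish identically on a $p$-patch, then its zeros in that patch are covered by countably many $(p-1)$-patches. For $p=0$, this means that there are no zeros.

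Let $p\ge1$ and $G=g\circ\chi\in\mathcal C_m$. By quasi-analyticity, at each zero $z$ of $G$ there is a nonvanishing derivative of least order. So for some $\alpha$ we have
$$\partial^\alpha G(z)=0,\qquad\nabla\partial^\alpha G(z)\ne0.$$
For fixed $\alpha$, the implicit function theorem shows that the set of such points is locally a $\mathcal C_m$ graph over a $(p-1)$-dimensional box. Countably many graphs cover it. Taking their images under $\chi$, for all $\alpha$, proves the claim.

*Step 3: a partition determined by $\mu$.* Call a Borel set of positive measure a *cell* if every $g\in\mathcal H$ is either identically zero on it or nonzero $\mu$-almost everywhere on it.

Every Borel set $A$ with $\mu(A)>0$ contains a cell. Indeed, let $p$ be least such that some $p$-patch $K$ has $\mu(A\cap K)>0$. If $g$ does not vanish identically on $K$, then Step 2 and the minimality of $p$ show that its zeros in $A\cap K$ have measure zero. So $A\cap K$ is a cell.

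A maximal disjoint family of cells is countable, and it therefore covers $\mathbb R^d$ up to a null set. For every $g\in\mathcal H$, the set $\{g=0\}$ is, up to a null set, the union of the cells on which $g$ vanishes. Apply Lemma 2 to a list of these cells and the rational boxes. This proves the first assertion.

*Step 4: dimension one.* If $g\equiv0$, the rational intervals suffice. Otherwise Step 2 shows that $\{g=0\}$ is countable, so up to a null set it consists of atoms of $\mu$.

Interleave the rational intervals with the singletons $\{x'_1\},\{x'_2\},\dots$ of an independent unlabeled sequence. Almost surely every atom appears in this list. The $n$-th rule of Lemma 2 reads at most $\sqrt n$ unlabeled instances. Applying the lemma conditionally on the sequence, and then dominated convergence, proves the second assertion. □

**THEOREM 5 (OPTIMAL ASYMPTOTIC RISK).** *The infimum over learners of the worst-case asymptotic risk on $\mathcal Q_\kappa$ is given by Table 1. In particular, let $S(\xi)=e^{-\omega(|\xi|)}$ with $\omega$ regular. Then:*

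- *some marginal-aware learner is consistent on $\mathcal Q_\kappa$ if and only if $I(\omega)=\infty$;*
- *some finite-sample learner is consistent on $\mathcal Q_\kappa$ if and only if $I(\omega)=\infty$ and $d=1$.*

PROOF. Theorem 4 gives the zero entries. In the other entries, Theorems 2 and 3 give the lower bound $\sup_{\theta\in(0,1)}|\theta-q|\ge1/2$. Theorem 1 with $q=1/2$ attains it. □

*Remark 4.* Two features of the lower bounds cannot be removed. If $\mu\{g=0\}=0$, or if ties are labeled positive, Lemma 2 with the rational boxes is consistent for every kernel considered here. If a bound $\bar h\le h_0<1$ is known, thresholding $\hat u_n$ at $(1-h_0)/2$ is consistent. The LIoIS algorithm is not given such a bound.

## 5 EXAMPLES AND CONSEQUENCES

### 5.1 Common kernels

Laplace and Matérn kernels have positive spectral densities with polynomial decay. They are flexible, with $\omega(r)=\sqrt r$.

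Gaussian kernels are rigid, with $\omega(r)=r$, and they satisfy the spectral assumption of Theorem 3. Already in the plane, the exact marginal therefore lowers the optimal risk from $1/2$ to $0$, while no finite $n_U(n)$ lowers it at all.

The threshold lies strictly between smoothness and analyticity. For $p>0$, the function $\omega(r)=r/\log^p(e^{2p}+r)$ is regular. The kernel with $S=e^{-\omega(|\xi|)}$ is infinitely differentiable but not analytic. It is rigid for $p\le1$ and flexible for $p>1$.

### 5.2 Consequences for LIoIS

**COROLLARY 1.** *Under the hypotheses of Theorem 2 or Theorem 3, the following hold for procedures that use finitely many examples at each stage.*

(a) *No estimator converges in probability on all of $\mathcal Q_\kappa$ to $\theta_P$, to $\sigma_+$ in $L^1(\tilde P)$, or to $\sigma_-$ in $L^1(\tilde N)$.*

(b) *Let $\mathcal G$ consist of the constant functions $+1$ and $-1$, and use the ramp loss $\ell(v,y)=\max\{0,\min\{1,(1-vy)/2\}\}$. Every rule that selects from $\mathcal G$ has worst-case asymptotic expected excess risk at least $1/2$ on $\mathcal Q_\kappa$.*

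PROOF. (a) A consistent estimator of $\theta_P$, truncated to $[0,1]$, contradicts (4). Moreover,
$$\mathbb E[\sigma_+(x)\mathbf 1\{\hat y=+1\}]=\theta_P,\qquad \mathbb E[\sigma_-(x)\mathbf 1\{\hat y=-1\}]=1-\theta_P.$$
Substitute an $L^1$-consistent estimate of either weight and average over $n$ fresh examples. By Markov's inequality and the law of large numbers, this would estimate $\theta_P$ consistently.

(b) Let $T_n$ indicate that $+1$ is selected, and let $0<\theta<1/2$. The expected excess risk is $(1-2\theta)\mathbb E T_n$ at class-prior $\theta$, and $(1-2\theta)(1-\mathbb E T_n)$ at class-prior $\theta'=1-\theta$. If $a$ denotes the right side of (4), the worst-case asymptotic excess risk is at least $(1-2\theta)\max\{a,1-a\}$. Let $\theta\to0$. □

*Remark 5.* The class and loss in (b) satisfy the assumptions of [20, Theorems 2 and 4], and every problem has bounded hardness. Those theorems thus cannot be extended to estimated weights without further assumptions, at any rate of convergence. Part (a) does not conflict with the ratio estimation bound [20, Theorem 3]. That bound assumes a low-complexity ratio model and treats pseudo-labeled instances as true positives.

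## 6 CONCLUSION

We studied one-sided instance-dependent noise with an unknown bound, when true labels come from a kernel classifier. Although the clean problem is identifiable, guessing the class-prior is often optimal in the worst case. For regularly decaying spectra, the exact marginal restores consistency precisely on the quasi-analytic side of an integral threshold. In dimension at least two, finitely many unlabeled data cannot replace it.

It remains open to classify kernels whose spectra are too irregular or anisotropic to be either flexible or rigid.
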